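\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\ff}{\mathfrak f}

\title[Sharp homogenization and propagation of chaos]{Spatial prisoner's dilemma from uniform positions: sharp homogenization and propagation of chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Demographic Prisoner's Dilemma without births, $N$ players walk at speed $d$ on $(\Z/m\Z)^2$ and may play when they share a site. Gibaud proved that their wealths converge to a random matching model as $d\to\infty$ with $N,m$ fixed, and then to a mean field model as $N\to\infty$. We let $N$, $m$ and $d$ vary together. Fix the time horizon and the rate of games per player. Take independent uniform initial positions and, independently, i.i.d.\ pairs of a positive wealth and a strategy, with cooperators present. We prove that the total variation distance between all $N$ wealth trajectories and those of random matching is of order $\min(1,m^2\log m/d)$, uniformly in $N$. We then prove that the mean field limit holds as $N\to\infty$ if and only if $m^2\log(2+\min(d,m^2))=o(N(1+d))$, and we find the order of the error for a fixed number $k\ge2$ of players. On a fixed connected graph with stationary initial positions, homogenization is uniform in $N$ for all games if and only if the graph is regular.
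\end{abstract}

\maketitle

\section{Introduction}

A population of players can be described at several levels of detail; see Durrett and Levin \cite{DL}. Three of them appear here.
\begin{itemize}
\item A particle system follows each individual and its position.
\item A random matching model keeps the individuals but forgets space.
\item A mean field model follows one typical individual.
\end{itemize}
We ask exactly when the first description can be replaced by the other two. The model is the version without births of Epstein's Demographic Prisoner's Dilemma \cite{Ep} that was introduced by Gibaud \cite{G16}.
\begin{enumerate}
\item There are $N\ge2$ particles on $V=(\Z/m\Z)^2$, where $m\ge2$. Their positions $X_i(t)$ are independent simple random walks with jump rate $d>0$.
\item Particle $i$ has a wealth $Y_i(t)$ and a fixed strategy $z_i$, equal to $0$ for a cooperator and $1$ for a defector. It is alive while $Y_i(t)>0$. Afterwards its wealth is frozen. (Resetting it to $0$ would change none of our statements.)
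\item Each unordered pair has an independent Poisson clock of rate $v>0$. A ring at which the two particles share a site is called an \emph{encounter}. They then play if both are alive.
\item Two cooperators each gain $\mathbf R$. Against a cooperator, a defector gains $\mathbf T$ and the cooperator loses $\mathbf S$. Of two defectors, one chosen by a fair coin loses $2\mathbf P$. Here $\mathbf T>\mathbf R>0$ and $\mathbf S>\mathbf P>0$.
\end{enumerate}

Using Kurtz's averaging theorem \cite{Ku}, Gibaud \cite[Theorems 1.1 and 1.2]{G16} proved weak convergence to random matching as $d\to\infty$, the other parameters being fixed. He then proved propagation of chaos for the time-rescaled random matching model. The same iterated limit is used in \cite{G17}, with $m^2=N$. These results give no rate, and they do not say how large $d$ must be in terms of $N$ and $m$. We answer this question with matching upper and lower bounds.

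The closest quantitative work is that of Graham and M\'el\'eard \cite{GM}. For bounded binary interactions they bound the path space distance from chaos of $k$ particles by $O(k^2/N)$. Their method applies here when $m$ is fixed, with a constant exponential in $Nv$. Nguyen \cite{Ng} recently reached blocks of size $o(N)$ for fixed-time marginals of Kac-type models. Mean field systems coupled to a fast environment are treated in \cite{BMP}, and with an $O(1/N)$ bias for observables of the empirical measure in \cite{AG}. The effect of repeated meetings on a planar kinetic limit appears in Hammond and Rezakhanlou \cite{HR}, and collision times of many planar walks are studied in \cite{Liu}. We know of no earlier bound that compares the trajectories of the whole population with random matching uniformly in $N$.

To state the results, put
\[
q=m^2,\qquad a=v/q,\qquad \lambda=Na.
\]
Thus $\lambda$ is, up to a factor $1-1/N$, the rate of encounters of one particle. Let $\Delta$ be the generator of the rate one walk on $V$. For a function $f$ of the configuration, let $\Gamma_{ij}f$ be its mean increment in a game between $i$ and $j$, set to $0$ if one of them is dead.

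\medskip\noindent\textbf{Particle system approach.} The generator is
\[
\mathcal A=d\sum_i\Delta_i+v\sum_{i<j}\one_{x_i=x_j}\Gamma_{ij}.
\]

\noindent\textbf{Random matching approach.} The generator is $\overline{\mathcal A}=a\sum_{i<j}\Gamma_{ij}$. We write $\delta_T$ for the total variation distance between the laws of $(Y_i(t),z_i)_{i\le N,\,t\le T}$ under $\mathcal A$ and under $\overline{\mathcal A}$, with the same initial law of $(Y(0),z)$.

\medskip\noindent\textbf{Mean field approach.} Let $\mu$ be the law of the nonlinear process with initial law $\nu$ and generator
\begin{align*}
L_{\mu_t}f(y,0)&=\lambda\one_{y>0}\big[\mu_t^0\,(f(y+\mathbf R,0)-f(y,0))+\mu_t^1\,(f(y-\mathbf S,0)-f(y,0))\big],\\
L_{\mu_t}f(y,1)&=\lambda\one_{y>0}\big[\mu_t^0\,(f(y+\mathbf T,1)-f(y,1))+\tfrac12\mu_t^1\,(f(y-2\mathbf P,1)-f(y,1))\big],
\end{align*}
where $\mu_t^z=\mu_t((0,\infty)\times\{z\})$. Up to the unit of time, this is the limit process of \cite{G16}. We write $\varepsilon_{k,T}$ for the total variation distance on $[0,T]$ between the law of $(Y_i,z_i)_{i\le k}$ under $\mathcal A$ and $\mu^{\otimes k}$.

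\medskip
We use two assumptions.
\begin{itemize}
\item[(U)] The $X_i(0)$ are independent, uniform on $V$, and independent of $(Y(0),z)$.
\item[(I)] The $(Y_i(0),z_i)$ are i.i.d.\ with law $\nu$ on $(0,\infty)\times\{0,1\}$. We put $p=\nu(z=0)$.
\end{itemize}
Let $\gamma_\chi$ be the eigenvalue of $-\Delta$ at a character $\chi$ of $V$, and define
\[
K=\sum_{\chi\ne1}\frac1{\gamma_\chi},\qquad \theta=\frac{\lambda K}{d},\qquad
r(t)=\sum_{\chi\neq1}e^{-2d\gamma_\chi t},\qquad \rho(t)=\int_0^tr(s)\,ds .
\]
The number $K$ is Kemeny's constant of the walk. We check in Section \ref{s:model} that, with universal constants,
\begin{equation}\label{orders}
K\asymp m^2\log m,\qquad \rho(t)\asymp \frac{m^2t\,\log(2+\min(dt,m^2))}{1+dt}.
\end{equation}

\begin{theorem}\label{thm1}
Assume \textup{(U)}. There is a universal $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For all values of the parameters and every law of $(Y(0),z)$,
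\[
\delta_T\le\max(10,2\lambda T)\,\theta .
\]
\item[(b)] Under \textup{(I)}, $\ \delta_T\ge c\,p^2\min(1,\lambda T)^2\min(1,\theta)$.
\item[(c)] Under \textup{(I)} with $p=1$, if $\lambda T\ge1$ then
\[
c\min(1,\lambda T\theta)\le\delta_T\le10\min(1,\lambda T\theta).
\]
\item[(d)] Under \textup{(I)} with $p=1$, if $\lambda,T$ are fixed, $N\to\infty$ and $\theta\to0$, then $\delta_T\sim\lambda T\theta/4$.
\end{enumerate}
\end{theorem}

For given $\lambda$, the bound (a) does not involve $N$, although it controls about $N\lambda T/2$ encounters at once. A few tagged particles need much less motion.

\begin{theorem}\label{thm2}
Assume \textup{(U)} and \textup{(I)}. For all $1\le k\le N$,
\[
\varepsilon_{k,T}\le\big(e^{2\lambda T}-1\big)\,\frac{k^2+2k\lambda\rho(T)}{N}.
\]
If $p>0$, there is $c(\lambda,T,p)>0$ such that, for all $2\le k\le N$ and all $m,d$,
\[
\varepsilon_{k,T}\ge c(\lambda,T,p)\min\Big(1,\frac{1+\lambda\rho(T)}N\Big).
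\]
\end{theorem}

\begin{corollary}\label{cor}
Assume \textup{(U)} and \textup{(I)}, with $\lambda$, $T$ and $\nu$ fixed and $p>0$. Let $N\to\infty$, let $m$ and $d$ depend on $N$ in any way, and put $v=\lambda m^2/N$.
\begin{enumerate}
\item[(i)] $\delta_T\to0$ if and only if $m^2\log m=o(d)$.
\item[(ii)] The trajectories $(Y_i,z_i)$ are $\mu$-chaotic in the sense of \cite{Sz} if and only if
\begin{equation}\label{crit}
m^2\log(2+\min(d,m^2))=o\big(N(1+d)\big).
\end{equation}
This condition is necessary even for the weak convergence of $(Y_1,z_1)$ to $\mu$.
\end{enumerate}
\end{corollary}

For instance, when $m^2=N$, the mean field limit holds exactly when $d\to\infty$, however slowly. The whole population is homogenized exactly when $d\gg N\log N$.

In \cite{G16} the initial positions are arbitrary. We cover this case with additional error terms, which we do not claim to be sharp.

\begin{proposition}\label{prop}
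Without \textup{(U)}, Theorem \ref{thm1}(a) holds after adding $N\lambda m^4/(2d)$ to its right side. Under \textup{(I)} alone, the upper bound of Theorem \ref{thm2} holds after adding $k\lambda m^4e^{\lambda m^2T}/d$.
\end{proposition}

So the convergence in \cite[Theorem 1.1]{G16} holds in total variation on $[0,T]$, at rate $1/d$. Moreover, under (I) with $m,\lambda,\nu$ fixed, the mean field limit holds along every sequence with $N,d\to\infty$.

Several ideas in the proofs are borrowed. The encounters form a continuous time analogue of a dynamic stochastic block model \cite{MM}. For static block models, comparison with a homogeneous graph through likelihood ratios and short cycles is due to Mossel, Neeman and Sly \cite{MNS}. Lemma \ref{pos} is a positivity property of Ginibre's type \cite{Gi}. The projections in Lemma \ref{expo} come from the theory of the mean field Bose gas \cite{Pi,Se}. The backward exploration in Section \ref{s:mf} is the interaction graph of \cite{GM}. The main new step is a one-sided bound on the likelihood ratio, which avoids its second moment and gives the correct dependence on $m$.

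Section \ref{s:model} describes the encounters. Section \ref{s:rm} proves Theorem \ref{thm1}, and Section \ref{s:mf} proves the other three statements. Section \ref{s:ext} treats other games and graphs.

\section{The Model}\label{s:model}

\noindent\textbf{Notations.} We assume (U) unless we say otherwise. The letters $c,C$ denote positive universal constants. We write $\kappa_t(x,y)$ for the kernel of $e^{t\Delta}$ and $\gamma=\min_{\chi\ne1}\gamma_\chi$, so that $1/\gamma\le K$. Note that $q\kappa_{2dt}(0,0)=1+r(t)$ and $\kappa_t(x,y)\le\kappa_t(0,0)$.

Characters are indexed by $n\in\Z^2\cap(-m/2,m/2]^2$, and $\gamma_\chi\asymp|n|^2/m^2$. Hence
\[
K\asymp\sum_{n\neq0}\frac{m^2}{|n|^2},\qquad \rho(t)\asymp\sum_{n\ne0}\min\Big(t,\frac{m^2}{d|n|^2}\Big).
\]
Splitting the second sum at $|n|=m/\sqrt{dt}$ gives \eqref{orders}. The function $\rho$ is concave, $\rho(0)=0$, and
\begin{equation}\label{rho}
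\big(1-e^{-2d\gamma s}\big)\frac K{2d}\le\rho(s)\le\frac K{2d},\qquad \rho(s)\ge se^{-2d\gamma s}.
\end{equation}

Let $\sigma$ be the measure on $\{\text{pairs}\}\times[0,T]$ equal to $a$ times the product of counting measure and Lebesgue measure. For $e=(\{i,j\},t)$ put
\[
h_e=q\one_{X_i(t)=X_j(t)}-1,\qquad W=\int h_e\,\sigma(de).
\]
Then $\E h_e=0$. If $e,e'$ have times $t,t'$, then
\begin{equation}\label{cov}
\E[h_eh_{e'}]=r(|t-t'|)\ \text{ if they have the same pair, and } 0 \text{ otherwise.}
\end{equation}

Given the walks, the encounters form a Poisson process of intensity $(1+h)\sigma$. In the random matching model they form a Poisson process of intensity $\sigma$. We denote expectation over this second process $G$ by $\bE$, and put $\Pi_G=\prod_{e\in G}(1+h_e)$. Standard formulas for Poisson processes \cite{LP} show that $\bE\,\Pi_G=e^W$ for fixed walks, and that the likelihood ratio of the two encounter processes is
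\[
Z(G)=\E\big[\Pi_Ge^{-W}\big].
\]
In both models the wealths are the same function of the encounters, the initial data and independent coins. Therefore
\begin{equation}\label{tv}
\delta_T\le\bE(1-Z)^+=\tfrac12\bE|Z-1| .
\end{equation}

The lower bounds use the encounters of a single pair. Let $F$ be the distribution function of the time from one encounter of a pair to the next, and put
\[
U(t)=a(t+\rho(t)),\qquad \overline F(t)=\frac1t\int_0^tF(s)\,ds.
\]

\begin{lemma}\label{renew}
The encounters of a pair form a stationary renewal process with intensity $a$ and renewal function $U$. The probability of at least one of them in $[0,t]$ is $at(1-\overline F(t))$. Moreover
\[
\frac U{1+U}\le F\le U,\qquad \overline F\ge\tfrac18\min(1,U).
\]
\end{lemma}

\begin{proof}
The difference $X_i-X_j$ is a stationary walk of rate $2d$, and it equals $0$ at each encounter. This gives the renewal property. The mean number of encounters in the following $t$ units of time is $v\int_0^t\kappa_{2ds}(0,0)\,ds=U(t)$. Decomposing according to the last encounter in $[0,t]$ gives the probability $a\int_0^t(1-F)$. Next, $F\le U\le\sum_{n\ge1}F^n$. Finally $\overline F(t)\ge F(t/2)/2$ and $U(t/2)\ge U(t)/2$.
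\end{proof}

We also note that, given $X_i$, $X_j$ and the clock of $\{i,j\}$, the mean number of encounters of $i$ or $j$ with other particles in $[0,t]$ is $2(N-2)at$. So
\begin{equation}\label{third}
\text{with conditional probability at least $1-2\lambda t$, there is no such encounter.}
\end{equation}

\section{Convergence to the random matching model}\label{s:rm}

\subsection{Preliminary lemmas}

\begin{lemma}\label{pos}
For all $e_1,\dots,e_n$ we have $\E[h_{e_1}\cdots h_{e_n}]\ge0$.
\end{lemma}

\begin{proof}
Expand each factor as $h_e=\sum_{\chi\ne1}\chi(X_i(t))\overline\chi(X_j(t))$. Since the walks are independent, each resulting term is a product of expectations of the form
\[
\E\prod_{l=1}^s\chi_l(X_i(t_l))=\one_{\chi_1\cdots\chi_s=1}\prod_{l=2}^s\exp\big(-d(t_l-t_{l-1})\gamma_{\chi_l\cdots\chi_s}\big),
\]
with $t_1\le\dots\le t_s$. These are nonnegative.
\end{proof}

We state the next estimate in a general form, for use in Section \ref{s:ext}.

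\begin{lemma}\label{expo}
Let $\Delta$ be an irreducible symmetric Markov generator on a finite set with uniform measure $\pi$, and let $\cE(f)=\langle f,-\Delta f\rangle_\pi$. Suppose that $\max f^2\le\cK\cE(f)$ whenever $\pi f=0$. Let $h(x,y)\ge-1$ be symmetric, with $\pi(h(\cdot,y))=0$ for all $y$. Let $\xi_1,\dots,\xi_N$ be independent stationary chains with generator $d\Delta$. If $0<5bN\cK\le d$, then
\[
\E\exp\Big(b\sum_{i<j}\int_0^Th(\xi_i(t),\xi_j(t))\,dt\Big)\le\exp\Big(\frac{b^2N^2\cK T}{2d}\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a real unit vector of $L^2(\pi^{\otimes N})$. Write $h_{ij}=h(x_i,x_j)$, $\cE_i=\langle\psi,-\Delta_i\psi\rangle$ and $D=\sum_i\cE_i$. We claim that
\begin{equation}\label{form}
\sum_{i\ne j}\langle\psi,h_{ij}\psi\rangle\le5N\cK D+2N\sqrt{\cK D}.
\end{equation}
Granting this, we get
\[
b\sum_{i<j}\langle\psi,h_{ij}\psi\rangle-dD\le bN\sqrt{\cK D}-\frac{dD}2\le\frac{b^2N^2\cK}{2d}.
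\]
This bounds the top eigenvalue of the self-adjoint operator $H=d\sum_i\Delta_i+b\sum_{i<j}h_{ij}$. By the Feynman--Kac formula, the expectation in the lemma is $\langle1,e^{TH}1\rangle$, and the result follows.

We prove \eqref{form}. Since $1+h(\cdot,y)$ is a probability density, every $f$ with $\pi f=0$ satisfies
\begin{equation}\label{one}
\pi(f^2)\le\cK\cE(f),\qquad\pi\big(f^2h(\cdot,y)\big)\le\cK\cE(f),\qquad\pi\big(fh(\cdot,y)\big)^2\le\cK\cE(f).
\end{equation}
Let $P_i$ be the average over $x_i$, and let $Q_i=1-P_i$. Then $\|Q_i\psi\|^2\le\cK\cE_i$ and $P_ih_{ij}P_i=0$. So
\[
\langle\psi,h_{ij}\psi\rangle=\langle Q_i\psi,h_{ij}Q_i\psi\rangle+2\langle Q_i\psi,h_{ij}P_iQ_j\psi\rangle+2\langle Q_i\psi,h_{ij}\varphi_{ij}\rangle,
\]
where $\varphi_{ij}=P_iP_j\psi$. Integrate first over $x_i$ and use \eqref{one}. The first term is at most $\cK\cE_i$. The second is at most $2\sqrt{\cK\cE_i}\,\|Q_j\psi\|\le2\cK\sqrt{\cE_i\cE_j}$. Summed over $i\ne j$, these two terms contribute at most $3N\cK D$.

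For the third term we sum over $j$ before estimating. The function $\Phi_i=\sum_{j\ne i}h_{ij}\varphi_{ij}$ has mean zero in $x_i$, so
\[
\langle Q_i\psi,\Phi_i\rangle^2\le\cE_i\,\langle\Phi_i,(-\Delta_i)^{-1}\Phi_i\rangle=\cE_i\sum_{j,l\ne i}\langle\varphi_{ij},g(x_j,x_l)\varphi_{il}\rangle,
\]
where $g(y,y')=\langle h(\cdot,y),(-\Delta)^{-1}h(\cdot,y')\rangle_\pi$. By duality, the last inequality in \eqref{one} gives $g(y,y)\le\cK$. Hence $|g|\le\cK$, and each term with $j=l$ is at most $\cK$.

Now let $j\ne l$. The kernel $g$ has mean zero in each variable, $\varphi_{ij}$ does not depend on $x_j$, and $\varphi_{il}$ does not depend on $x_l$. Therefore
\[
\langle\varphi_{ij},g\,\varphi_{il}\rangle=\langle Q_l\varphi_{ij},g\,Q_j\varphi_{il}\rangle\le\cK\|Q_l\psi\|\,\|Q_j\psi\|\le\cK^2\sqrt{\cE_j\cE_l}.
\]
The sum over $j,l$ is thus at most $N\cK+N\cK^2D$. It follows that
\[
2\sum_i\langle Q_i\psi,\Phi_i\rangle\le2\sqrt{ND}\,\sqrt{N\cK+N\cK^2D}\le2N\sqrt{\cK D}+2N\cK D,
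\]
which proves \eqref{form}.
\end{proof}

On the torus, a function $f$ with mean zero satisfies $\max f^2\le(\sum_\chi|\hat f(\chi)|)^2\le K\cE(f)$, by the Cauchy--Schwarz inequality. Taking $\cK=K$ and $b=\beta a$ in the lemma, we obtain
\begin{equation}\label{mgf}
\E e^{\beta W}\le e^{\beta^2\lambda T\theta/2}\qquad\text{if }0<5\beta\theta\le1.
\end{equation}

The last lemma detects space through pairs that play twice in a short time.

\begin{lemma}\label{pairs}
Assume \textup{(I)} with $p>0$. Let $0<s<t\le T$ and $2\le n\le N$. Put
\[
\alpha=p^2a(t-s)U(s),\qquad \omega=\binom n2\alpha,\qquad\eta=(2+U(t))U(s)+2\lambda t\one_{p<1}.
\]
Then
\begin{equation}\label{low}
\delta_T\ge\omega\Big(\frac{\rho(s)}{s+\rho(s)}-\eta-\frac\omega p\Big).
\end{equation}
If moreover $s\le t/2$, $2d\gamma s\le1$ and $\eta\le1/20$, then
\begin{equation}\label{low2}
\delta_T\ge\min\Big(\frac p{300},\frac{p^2\lambda^2t\rho(s)}{80}\Big).
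\end{equation}
\end{lemma}

\begin{proof}
Let $A_{ij}$ be the event that $z_i=z_j=0$ and that $Y_i,Y_j$ jump together at two times $u<u'$ with $u\le t-s$ and $u'-u\le s$. Let $A=\bigcup_{i<j\le n}A_{ij}$. Common jumps occur only at encounters of the pair. So, under random matching, $A$ has probability at most
\[
\binom n2p^2a^2(t-s)s=\frac{\omega s}{s+\rho(s)}.
\]

In the particle system, let $\mathcal N_{ij}$ count the encounters of $\{i,j\}$ in $[0,t-s]$ that are followed by another within time $s$. By Lemma \ref{renew},
\[
\E\mathcal N_{ij}=a(t-s)F(s),\qquad \E\binom{\mathcal N_{ij}}2\le\E\mathcal N_{ij}\cdot(1+U(t))F(s).
\]
Use $\one_{\mathcal N\ge1}\ge\mathcal N-\binom{\mathcal N}2$ and $U(1-U)\le F\le U$ to get
\[
\PP(\mathcal N_{ij}\ge1)\ge a(t-s)U(s)\big(1-(2+U(t))U(s)\big).
\]
If $p=1$, nobody dies. If $p<1$, two cooperators stay alive on the event in \eqref{third}. In both cases $\PP(A_{ij})\ge(1-\eta)\alpha$.

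Next, $A_{ij}\subset\{z_i=z_j=0,\ \mathcal N_{ij}\ge1\}$, an event of probability at most $\alpha$. For disjoint pairs these larger events are independent. For pairs $\{i,j\}$ and $\{i,l\}$, the variables $\mathcal N_{ij}$ and $\mathcal N_{il}$ are independent given $X_i$. Counting couples of encounters gives
\[
\PP(\mathcal N_{ij}\ge1\mid X_i)\le a^2(t-s)\int_0^sq\kappa_{du}(0,0)\,du=2a(t-s)U(s/2)\le2\alpha/p^2 .
\]
Hence the intersection of any two distinct events $A_{ij}$ has probability at most $2\alpha^2/p$. Bonferroni's inequality gives $\PP(A)\ge(1-\eta)\omega-\omega^2/p$, and \eqref{low} follows.

Under the further conditions, \eqref{rho} gives $\rho(s)/(s+\rho(s))\ge1/4$. So $\delta_T\ge\omega/10$ whenever $\omega\le p/10$. This condition holds for $n=2$, because $\alpha\le pU(t)U(s)\le p\eta$. Take the largest $n\le N$ for which it holds. If $n<N$, then $\omega\ge p/30$, since $\binom{n+1}2\le3\binom n2$. If $n=N$, then $\omega\ge p^2\lambda^2t\rho(s)/8$.
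\end{proof}

\subsection{The upper bound}

For $n\ge0$ put
\[
J_n(G)=\E[W^n\Pi_G]=\sum_{G'\subset G}\E\Big[W^n\prod_{e\in G'}h_e\Big].
\]
By Lemma \ref{pos}, every term is nonnegative. Thus $J_0\ge1$ and $J_n\ge\E W^n\ge0$. Also $\bE J_n=\E[W^ne^W]$.

Since $\Pi_G\ge0$ and $e^{-W}\ge1-W$, we have the one-sided bound
\[
Z\ge J_0-J_1\ge1-J_1 .
\]
By \eqref{tv}, the nonnegativity of the moments of $W$, and $n\le2^{n-1}$,
\[
\delta_T\le\E[We^W]=\sum_{n\ge1}\frac{n\,\E W^n}{n!}\le\tfrac12\big(\E e^{2W}-1\big).
\]
If $\theta\le1/10$, then \eqref{mgf} gives $\delta_T\le\min\big(1,\frac12(e^{2\lambda T\theta}-1)\big)\le2\lambda T\theta$. Otherwise $\delta_T\le1\le10\theta$. This proves (a), and with it the upper bound in (c).

\subsection{End of the proof}

\emph{Proof of} (b). We may assume $p>0$. Put $t=\min(T,1/(3200\lambda))$ and $x=\lambda t$.

Suppose first that $U(t)\le1/100$, and take $s=\min(t/2,1/(2d\gamma))$. Then $\eta\le1/20$, and $\lambda\rho(s)\ge c\min(x,\theta)$ by \eqref{rho}. So \eqref{low2} gives $\delta_T\ge cp^2x^2\min(1,\theta)$.

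Suppose now that $U(t)>1/100$, so that $\overline F(t)\ge1/800$. Consider the event that $z_1=0$ and $Y_1$ jumps during $[0,t]$. In the particle system its probability is at most $p(N-1)at(1-\overline F(t))$, by Lemma \ref{renew}. It occurs if $z_1=0$ and, for some $j$, the only encounter in $[0,t]$ involving $1$ or $j$ is a single encounter of $\{1,j\}$. Under random matching its probability is therefore at least $p(N-1)at\,e^{-2x}$. Hence
\[
\delta_T\ge p(N-1)at\big(\overline F(t)-2x\big)\ge cpx .
\]

\emph{Proof of} (c). If $\theta\ge1/200$, use (b). Otherwise take $t=\min(T,1/(200\lambda\theta))$ and $s=1/(2d\gamma)$. Then $\lambda t\ge1$ and $s\le\theta/(2\lambda)\le t/2$. Also $U(s)\le\theta/N$ and $U(t)\le\lambda t$, so $\eta\le\frac32\lambda t\theta\le1/20$. Since $\lambda\rho(s)\ge c\theta$, the claim follows from \eqref{low2}.

\emph{Proof of} (d). For the lower bound, apply \eqref{low} with $n=N$, $t=T$ and $s=A/(d\gamma)$, where $A>0$ is fixed. Then $s=O(\theta)$, $U(s)=O(\theta/N)$, $\omega=O(\theta)$ and $\eta\to0$. By \eqref{rho},
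\[
\delta_T\ge\binom N2a^2(T-s)\rho(s)-o(\theta)\ge\big(1-e^{-2A}-o(1)\big)\frac{\lambda T\theta}4 .
\]
Then let $A\to\infty$.

For the upper bound, use $e^{-w}\ge1-w+w^2/2-w^3/6$ to get
\[
Z\ge1-J_1+\tfrac12\E W^2-\tfrac16J_3 .
\]
Let $J'=\sum_{e\in G}\E[Wh_e]$, so that $0\le J'\le J_1$. Then
\[
(1-Z)^+\le\tfrac12\E W^2+|J'-\E W^2|+(J_1-J')+\tfrac16J_3 .
\]
By \eqref{cov} and \eqref{rho}, we have $0\le\E[Wh_e]\le\theta/N$ and $\E W^2\le\lambda T\theta/2$. The Poisson sum $J'$ has mean $\E W^2$ and variance at most $(\theta/N)\E W^2$. So the second term has mean $O(\theta/\sqrt N)$. Finally, take $\beta=\theta^{-1/2}$ in \eqref{mgf}. For small $\theta$,
\[
\bE(J_1-J')+\bE J_3\le2\sum_{n\ge3}\frac{n^3\,\E W^n}{n!}\le C\beta^{-3}\,\E e^{\beta W}=O(\theta^{3/2}).
\]
Thus $\delta_T\le\lambda T\theta/4+o(\theta)$. \qed

\section{Convergence to a mean field model}\label{s:mf}

\subsection{Framework and goal}

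We assume (I). Start from the set $\{1,\dots,k\}$ at time $T$ and let time decrease to $0$. Record each encounter that involves a member of the current set, and add the other particle to the set if it is new. The trajectories of particles $1,\dots,k$ depend only on the recorded encounters, their coins, and the initial states of the particles found.

Suppose that every recorded encounter brings a new particle. Name these particles $k+1,\dots,k+n$ in order of discovery. The record is then a \emph{forest}
\[
\ff=(e_1,\dots,e_n),\quad e_l=(\{j_l,k+l\},t_l),\quad T>t_1>\dots>t_n>0,\quad j_l<k+l .
\]
It consists of $k$ trees. We denote their sizes by $M_1,\dots,M_k$ and put $M=k+n$. We also put $I(t)=\{1,\dots,k\}\cup\{k+l:t_l>t\}$.

Let $g_N(\ff)$ be the density, in $(t_1,\dots,t_n)$, of the event that the record is $\ff$. We compare it with the density of a Yule forest of rate $\lambda$,
\[
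g_\infty(\ff)=\lambda^n\exp\Big(-\lambda\int_0^T|I(t)|\,dt\Big).
\]

Give the vertices of a Yule forest independent initial states of law $\nu$, and play the games in increasing order of time. As in \cite{GM}, the trajectories of the roots then have law $\mu^{\otimes k}$. Indeed, a root meets partners at rate $\lambda$. A partner met at time $t$ is the root of an independent Yule tree on $[0,t]$, so its state has the same law as that of the root at time $t$. The root therefore solves the nonlinear martingale problem for $L_{\mu_t}$. The solution is unique because the jump kernel is bounded and Lipschitz in total variation \cite[Proposition 2.3]{Gr}.

\subsection{Preliminary work}

\begin{lemma}\label{forest}
For every forest, $g_N\ge(1-w)g_\infty$, where
\[
w(\ff)=\frac{M(M-1)-k(k-1)}{2N}+a\rho(T)\sum_{i=1}^kM_i(M_i-1).
\]
\end{lemma}

\begin{proof}
The first term of $w$ equals $\sum_{l=0}^{n-1}(k+l)/N$. It is at least $1$ if $M>N$, so we may assume $M\le N$. Let $S$ be the set of $(\{i,j\},t)$ such that $\{i,j\}$ meets $I(t)$. Then $\sigma(S)\le\lambda\int_0^T|I(t)|\,dt$. Conditioning on the walks and choosing the labels of the new particles, we get
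\[
g_N(\ff)=a^n\prod_{l=0}^{n-1}(N-k-l)\ \E\Big[\prod_{l=1}^n(1+h_{e_l})\exp\Big(-\int_S(1+h)\,d\sigma\Big)\Big].
\]

The product $\prod_l(1+h_{e_l})$ is the density of a probability measure $\PP^\ff$. Under $\PP^\ff$, given the walks of smaller index, $X_{k+l}$ is a stationary walk conditioned to be at $X_{j_l}(t_l)$ at time $t_l$. In other words, glue the segments $\{j_l\}\times[0,T]$ and $\{k+l\}\times[0,T]$ at time $t_l$, for each $l$. By reversibility, the positions form a stationary random walk indexed by each of the resulting metric trees. Different trees, and the particles outside the forest, are independent.

Let $e=(\{i,j\},t)$. If $i$ and $j$ are not in the same tree, then $\E^\ff h_e=0$. Otherwise $\E^\ff h_e=r(\ell/2)$, where $\ell$ is the tree distance from $(i,t)$ to $(j,t)$. The path between these points leaves segment $i$ at a time $\tau$ that depends only on $\ff,i,j$, and it has to return to time $t$. So $\ell\ge2|t-\tau|$, and $\int_0^Tr(\ell/2)\,dt\le2\rho(T)$. Summing over pairs gives
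\[
\E^\ff\int_Sh\,d\sigma\le a\rho(T)\sum_iM_i(M_i-1).
\]
By Jensen's inequality under $\PP^\ff$,
\[
\frac{g_N}{g_\infty}\ge\prod_{l=0}^{n-1}\Big(1-\frac{k+l}N\Big)\exp\Big(-a\rho(T)\sum_iM_i(M_i-1)\Big)\ge1-w.\qedhere
\]
\end{proof}

The next lemma shows that repeated encounters make a particle more likely not to play at all.

\begin{lemma}\label{void}
There is a universal $x_0\in(0,1/4]$ with the following property. Let $x=\lambda t\le x_0$ and $u=\min(1,U(t))$. Let $B$ be the set of trajectories with $z=0$ and $y$ constant on $[0,t)$. Then
\[
\PP\big((Y_1,z_1)\in B\big)-\mu(B)\ge\frac{px}{100}\Big(3u-\frac1N\Big).
\]
\end{lemma}

\begin{proof}
Explore with $k=1$ and horizon $t$. Given a forest, the probability of $B$ is the same in both models and is at most $p$. It equals $p$ if $M=1$. It equals $0$ if $M=2$, since the partner is then alive. Writing $\E_\infty$ for expectation over the Yule tree, Lemma \ref{forest} gives
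\[
\PP\big((Y_1,z_1)\in B\big)-\mu(B)\ge p\big(g_N(\varnothing)-e^{-x}\big)-p\,\E_\infty\big[\min(1,w);\,M\ge3\big].
\]
Here $\min(1,w)\le M^2(u+1/N)$, and $M$ is geometric with parameter $e^{-x}$. So the last expectation is at most $Cx^2(u+1/N)$ for $x\le1$.

Given $X_1$, the encounters of particle $1$ with the other particles are independent and identically distributed. Put $x'=x(1-\overline F(t))$. By Jensen's inequality and Lemma \ref{renew},
\[
g_N(\varnothing)\ge\Big(1-\frac{x'}N\Big)^{N-1}\ge e^{-x'}-\frac{x^2}N\ge e^{-x}+\frac{xu}{8e}-\frac{x^2}N .
\]
The difference in the lemma is thus at least $px\big(u/(8e)-Cx(u+1/N)\big)$. Choose $x_0$ with $Cx_0\le1/100$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\textbf{Step 1: Upper bound.} Given the forest, the tagged trajectories have the same law in both models. Lemma \ref{forest} therefore gives $\varepsilon_{k,T}\le\E_\infty w$. For a Yule process started from $k$ individuals, $\E_\infty M(M+1)=k(k+1)e^{2\lambda T}$. Since $M\ge k$,
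\[
\E_\infty\big[M(M-1)-k(k-1)\big]\le k(k+1)\big(e^{2\lambda T}-1\big).
\]
The case $k=1$ gives $\E_\infty M_i(M_i-1)\le2(e^{2\lambda T}-1)$. These two estimates prove the bound.

\textbf{Step 2: Lower bound.} Put $t=\min(T,x_0/\lambda)$, and define $x,u$ as in Lemma \ref{void}. If $u\ge1/N$, that lemma gives $\varepsilon_{k,T}\ge px(u+1/N)/100$.

If $u<1/N$, then $F(t)\le U(t)\le1/2$. Consider the event that $Y_1$ and $Y_2$ jump at the same time in $[0,t]$. It has probability $0$ under $\mu^{\otimes k}$. In the particle system, by Lemma \ref{renew} and \eqref{third}, its probability is at least
\[
p^2at(1-F(t))(1-2x)\ge\frac{p^2x}{4N}\ge\frac{p^2x}8\Big(u+\frac1N\Big).
\]
In both cases we conclude with $U(t)\ge a\rho(t)\ge(t/T)\lambda\rho(T)/N$. \qed

\subsection{Proof of Corollary \ref{cor}}

Part (i) follows from Theorem \ref{thm1}(a), (b) and \eqref{orders}.

By \eqref{orders} and the concavity of $\rho$, condition \eqref{crit} is equivalent to $\rho(t)/N\to0$ for one, and then for every, $t>0$. So it implies chaos, by Theorem \ref{thm2}.

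Conversely, suppose that $(Y_1,z_1)$ converges weakly to $\mu$ in the Skorokhod topology. Take $t=x_0/\lambda$. The set $B$ of Lemma \ref{void} is closed, because Skorokhod convergence implies convergence at time $0$ and at every continuity point of the limit. Hence $\limsup\PP((Y_1,z_1)\in B)\le\mu(B)$. The lemma forces $U(t)\to0$, and so $\rho(t)/N\to0$. \qed

\subsection{Proof of Proposition \ref{prop}}

Let $\widetilde X_i(0)$ be independent and uniform, independent of all the initial data. Let each coordinate of $\widetilde X_i$ move independently of the same coordinate of $X_i$ until they meet, and let them move together afterwards. Then $\widetilde X$ is a family of independent stationary walks, independent of $(Y(0),z)$. A walk of rate $d$ on $\Z/m\Z$ hits $0$ in mean time at most $m^2/(4d)$. So the coupling time $\tau_i$ of $X_i$ and $\widetilde X_i$ has mean at most $m^2/(2d)$.

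Use the same clocks, coins and initial states in the two systems. They have the same wealths unless some clock $\{i,j\}$ rings before $\max(\tau_i,\tau_j)$. This has probability at most $\binom N2vm^2/d\le N\lambda m^4/(2d)$.

For the tagged particles, run the exploration treating every ring as an encounter. The set $I^*$ of particles found is independent of the walks. Comparison with a Yule process gives $\E|I^*|\le ke^{NvT}$. The tagged trajectories can differ only if a recorded ring $(\{i,j\},t)$ has $t<\max(\tau_i,\tau_j)$. The mean number of such rings is at most $Nv\,\E|I^*|\,m^2/d$. Since $Nv=\lambda m^2$, this is the stated term. \qed

\section{Extension to other models}\label{s:ext}

\subsection{Model}

Replace the torus by a finite connected simple graph with $q\ge2$ vertices. The walks jump at rate $d$ to a uniformly chosen neighbor. They start independently from the invariant law $\pi$, and independently of the other initial data. Put
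\[
\mathfrak m=\sum_x\pi(x)^2,\qquad a=v\mathfrak m,\qquad\lambda=Na .
\]
Replace $(y,z)$ by a state in a standard Borel space. By a \emph{game} we now mean any Markov kernel, symmetric in the two players, that updates their states at an encounter. This includes the mixed strategies and death domains of \cite[Section 5]{G16}. The law $\mu$ is defined by the Yule tree. On a regular graph, $K$, $r$ and $\rho$ are defined by summing over the nonzero eigenvalues of $-\Delta$.

\subsection{Theorems}

\begin{theorem}
For every game, Theorem \ref{thm1}(a) holds on every connected Cayley graph of a finite abelian group. For every game with i.i.d.\ initial states, the upper bound of Theorem \ref{thm2} holds on every connected regular graph.
\end{theorem}

\begin{proof}
Both proofs compare only the encounters, so the game plays no role. The first uses only the expansion in characters. The second uses reversibility, the uniformity of $\pi$, and the identity $\sum_x\kappa_{2dt}(x,x)=1+r(t)$.
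\end{proof}

\begin{theorem}
Fix the graph, $\lambda$ and $T$.
\begin{enumerate}
\item[(i)] If the graph is regular, there is a constant $C_0$ such that $\delta_T\le C_0/d$ for all $N$, all $d$, every game and every law of the initial states.
\item[(ii)] If it is not regular, consider the prisoner's dilemma under \textup{(I)} with $p=1$. Then $\delta_T\to1$ as $N\to\infty$, for every fixed $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Constants in this proof depend on the graph, $\lambda$ and $T$, and we may assume that $d$ is large. Formulas \eqref{cov} and \eqref{tv} remain valid, but Lemma \ref{pos} is no longer available, so we use a second moment. Let $h'$ be built from an independent copy $X'$ of the walks, and put $W_2=\int h_eh'_e\,\sigma(de)$. Then
\[
\bE Z^2=\E e^{W_2},\qquad \E W_2^n=\int\big(\E[h_{e_1}\cdots h_{e_n}]\big)^2\,d\sigma^{\otimes n}\ge0 .
\]
Let $f(e,e')=\E[h_eh_{e'}]\ge0$, and consider the double Poisson integral
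\[
\Xi=\frac12\sum_{\substack{e,e'\in G\\ e\ne e'}}f(e,e')-\sum_{e\in G}\int f(e,\cdot)\,d\sigma+\frac12\int f\,d\sigma^{\otimes2}.
\]
It satisfies $\bE\,\Xi=0$ and $\bE\,\Xi^2=\frac12\int f^2d\sigma^{\otimes2}=\frac12\E W_2^2$; see \cite[Chapter 12]{LP}. In the particle system, the encounters have first and second factorial moment densities $1$ and $1+f$ with respect to $\sigma$ and $\sigma^{\otimes2}$. So $\bE[Z\,\Xi]=\frac12\E W_2^2$ as well. Consequently
\[
\bE(Z-1-\Xi)^2=\sum_{n\ge3}\frac{\E W_2^n}{n!},\qquad \bE|\Xi|\le2\int f\,d\sigma^{\otimes2}\le2\lambda^2T\rho(T)=O(1/d).
\]
By \eqref{tv}, it remains to show that the series is $O(d^{-2})$.

Apply Lemma \ref{expo} to the chains $(X_i,X_i')$, with the kernel $h(x,y)h(x',y')/q\ge-1$ and $b=qa\sqrt d$. For large $d$ this gives $\E e^{\sqrt d\,W_2}=O(1)$. So the terms with $n\ge4$ sum to $O(d^{-2})$.

For $n=3$, the expectation $\E[h_{e_1}h_{e_2}h_{e_3}]$ vanishes if some particle occurs exactly once. This leaves $O(N^3)$ triples of pairs, each involving at most three particles and carrying the weight $a^3=\lambda^3/N^3$. Order their times as $t_1\le t_2\le t_3$. Since $h_{e_1}$ and $h_{e_3}$ are centered, the spectral gap $d\gamma$ bounds the expectation by $O(e^{-d\gamma\max(t_2-t_1,\,t_3-t_2)})$. Integrating over the times gives $\E W_2^3=O(d^{-2})$.

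(ii) Here $Y_i(T)=Y_i(0)$ exactly when $i$ has no encounter. Given the walks, this has probability
\[
\exp\Big(-\frac\lambda{N\mathfrak m}\sum_{j\ne i}\int_0^T\one_{X_i(t)=X_j(t)}\,dt\Big).
\]
By the law of large numbers, this converges to $\zeta(X_i)=\exp\big(-\frac\lambda{\mathfrak m}\int_0^T\pi(X_i(t))\,dt\big)$. Likewise, the probability that neither $1$ nor $2$ has an encounter tends to $(\E\zeta)^2$. By Chebyshev's inequality, the fraction of particles with unchanged wealth converges in probability to $\E\zeta$. Under random matching it converges to $e^{-\lambda T}$.

The variable $-\log\zeta$ has mean $\lambda T$. It is not constant, because $\pi$ is not constant and the walk stays at its starting point up to time $T$ with positive probability. By Jensen's inequality, $\E\zeta>e^{-\lambda T}$. The two limits differ, so $\delta_T\to1$.
\end{proof}

\end{document}
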